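# A Tight Quadratic Mistake Bound for Bayes-Optimal Online Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

On a path graph, a well-chosen prior makes the Halving algorithm, that is, the Bayes-optimal classifier, a near-optimal online predictor of labellings with small cut. We show that no such prior exists for general classes of labellings. There are classes of binary labellings of a finite set which can be learned with $d$ mistakes, but on which the Halving algorithm, conditioning on every example and breaking ties at random, makes $\Omega(d^2)$ expected mistakes *whatever the prior*. The prior may be tailored to the class, may charge labellings outside it, and may decide its votes by arbitrarily small margins. The bound is tight: every class on a finite set that is learnable with $d$ mistakes has a prior giving $O(d^2)$.

## 1 Introduction

We consider predicting a binary labelling of a finite set online. A class $\mathcal H$ of labellings is announced. On each trial nature names a point, the learner guesses its label, and nature reveals the label, always remaining consistent with some member of $\mathcal H$. The least number of mistakes that a deterministic learner can guarantee is the Littlestone dimension $d$ of $\mathcal H$ [14].

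Herbster, Lever and Pontil [12] studied this game for graph labellings of small cut. After embedding the graph in a path, they designed a prior on all labellings for which the Halving algorithm is the nearest neighbour rule and has a logarithmic mistake bound. This suggests a general method: encode the class in a prior, then predict by Bayes' rule. We ask whether the method can always achieve $O(d)$ mistakes.

Our main result, Theorem 4, is that it cannot: on some classes every prior incurs $\Omega(d^2)$ mistakes. Theorem 13 gives a matching upper bound.

The difficulty is the freedom in the prior. Adding uniform mass changes no vote, so the learner may in effect use any *signed* measure. For example, the nearest neighbour rule of every metric with distinct distances is a Halving algorithm (Section 2). Posterior probabilities may therefore all be close to $1/2$ and say nothing about the mistakes. Most of the proof (Sections 4–6) extracts, from an arbitrary good prior, a weight that is positive on simple samples and still controls the predictions. Section 7 then forces $k$ mistakes while using only a constant amount of the adversary's budget. Repeating this $k$ times gives the theorem.

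**Previous work.** The Halving algorithm goes back to [2], and Littlestone [14] showed that its unweighted form need not be optimal. Bayes classifiers are analysed for targets drawn from a prior in [11], and Ising priors are used for graph labelling in [12, 13]. Under logarithmic loss, the best prior is nearly minimax for every class [17]. Majority votes whose members are chosen adaptively achieve $O(d)$ mistakes [10], so our lower bound is specific to Bayesian conditioning. We know of no earlier superlinear lower bound for Halving that holds for all priors.

Our proof adapts the locking sequences of [5] and, like [1], uses Ramsey theory to make a learner homogeneous. The staged halving in our upper bound is close in spirit to the irreducibility method of [8, 16].

## 2 Preliminaries

A *sample* is a finite set of distinct points with labels in $\{-1,1\}$. A *trial sequence* is an ordered sample. We write $S,x^\pm$ for $S$ with one example added. A sample is *positive* or *negative* if all its labels are, and we identify a positive sample with its set of points.

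**Definition 1.** *A signed prior is a function $\mu$ from samples to an ordered field with $\mu(S)=\mu(S,x^+)+\mu(S,x^-)$. Its score at $x$ is*
$$s_x(S)=\mu(S,x^+)-\mu(S,x^-),$$
*and we put $\nu_x=-s_x$. It makes a mistake on the example $(x,\ell)$ after $S$ if $\ell\, s_x(S)\le0$.*

A *prior* is a probability distribution $p$ on $\{-1,1\}^X$, and $p(S)$ is the mass of the labellings extending $S$. The Halving algorithm predicts the sign of the score. Let $\operatorname{mis}(p,\mathcal H)$ be the largest number of mistakes on a sequence consistent with $\mathcal H$. Ties count as mistakes here, and breaking them at random saves at most a factor of two in expectation.

Every real signed prior on a finite set becomes a prior with the same predictions after adding uniform mass and normalising. The masses $\sum_{\{x,x'\}}w_{xx'}u_xu_{x'}$ on labellings $u$, with $w$ decreasing rapidly in the distance, give the nearest neighbour rule.

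We use three standard facts about the Littlestone dimension, $\operatorname{Ldim}$.

- It is the greatest depth of a complete binary tree of queries all of whose branches are consistent with the class. Hence, at any point, one of the two labels reduces it [14].
- A class of dimension $d$ has $\sum_{j\le d}\binom nj$ *experts*, each mapping $x_1,\dots,x_t$ to a label, such that the labels given by any member of the class to any $n$ queries are those of some expert [3].
- A union of $r$ classes of dimension at most $m$ has dimension $O(m+\log r)$ [15].

For $b>0$ in an ordered field, $a\lesssim b$ means $|a|\le nb$ for some integer $n$, and $a\ll b$ means $n|a|\le b$ for all $n$. We write $a\asymp b$ if $a\lesssim b\lesssim a$. If $a\lesssim1$, then $\operatorname{st}(a)$ is the real number infinitely close to $a$.

**Definition 2.** *A block system is a linearly ordered set of symbols with a family of finite blocks, each of size at least three, any two of which share at most two symbols. A subset is closed if it contains every block that it meets in three or more symbols.*

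Two systems can be glued along a common closed subset without adding blocks. This is *free amalgamation*. By Fraïssé's theorem there is therefore a countable system $\mathbb S$ with the following properties. Finite sets have finite closures. Isomorphisms between finite closed sets extend to automorphisms. Any finite system in which a finite closed $C\subset\mathbb S$ is closed embeds in $\mathbb S$ over $C$, with closed image. In particular, if $C\subset Y$ and $C\subset Y'$ are finite closed sets, an automorphism fixing $C$ pointwise moves $Y$ so that $Y\cap Y'=C$.

We cite three combinatorial theorems.

- For finite systems $A,B$ and a given number of colours, there is a finite system in which every colouring of the closed copies of $A$ is constant within some closed copy of $B$. This is a case of the Ramsey theorem for free amalgamation classes with set-valued functions [7], the functions sending three symbols to their block. See also [4].
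- For a given shape and number of colours, every colouring of the sub-boxes of that shape in $[q]^N$ is constant within a box whose sides tend to infinity with $q$ [9]. A *box* is a product of finite sets.
- Every subset of $[q]^N$ of density at least $1/2$ contains a box whose sides tend to infinity with $q$ [6].

A *shift* of $\mathbb Q^N$ applies an increasing bijection to each coordinate. A *sign condition* specifies the sign ($+$, $-$ or $0$) of a rational linear combination of values $\mu(S)$. A signed prior on $\mathbb S^{N+1}$ is *invariant* if its sign conditions are preserved by automorphisms of $\mathbb S$. On $\mathbb Q^N$ we require the same of shifts.

**Lemma 3.** *Suppose a signed prior on $\mathcal B^{N+1}$ is given for every finite system $\mathcal B$. Then there is an invariant signed prior on $\mathbb S^{N+1}$ such that any finitely many sign conditions it satisfies on a finite closed set are satisfied by a given prior on a closed copy of that set. The same holds for priors on the grids $[q]^N$, with limit on $\mathbb Q^N$ and with $q$ arbitrarily large.*

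*Proof.* Fix a finite closed set, or a box, and finitely many linear forms. Repeated use of the appropriate Ramsey theorem gives a copy, within one of the given priors, on which isomorphic instances of each form have equal signs. Take an ultraproduct of these copies as the set and the list of forms grow. $\square$

## 3 Limitations of the Halving algorithm

**Theorem 4.** *There is a constant $C$ such that for every $k\ge2$ there is a class $\mathcal H$ of binary labellings of a finite set with $\operatorname{Ldim}(\mathcal H)\le Ck$ and $\operatorname{mis}(p,\mathcal H)\ge k^2$ for every prior $p$.*

Throughout the proof we fix
$$M=k^2,\qquad R=3^k(M+2)+M+1,\qquad N=k^2R+1 .$$
Index the coordinates of $\mathcal B^{N+1}$ by $0,\dots,N$. A *basic set of coordinate $i$* is a set $\{x:x_i\in L\}$, where $L$ is a block or a single symbol. We identify a set with the labelling that is positive exactly on it.

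A sample has *complexity at most $c$* if it is consistent with a set built from at most $c$ basic sets by unions and differences. It is *narrow* if, for all but at most $kR$ coordinates $i\in[N]$, it is consistent with a union of at most five basic sets of coordinate $i$.

**Proposition 5.** *There is a finite system $\mathcal B$ such that every signed prior on $\mathcal B^{N+1}$ makes either more than $M$ mistakes on a sequence of complexity at most $12$, or at least $k$ mistakes on a narrow sequence.*

*Proof of Theorem 4.* The domain consists of $k$ disjoint copies of $\mathcal B^{N+1}$. A member of $\mathcal H$ selects one coordinate $i\in[N]$ and one exceptional copy. On that copy it is any set of complexity at most $12$. On each other copy it is a union of at most five basic sets of coordinate $i$.

The basic sets of one coordinate have dimension at most three, since three symbols determine a block. Counting experts, a fixed Boolean combination of twelve such classes has dimension $n$ with $2^n\le(n+1)^{36}$, so $n=O(1)$. Mistake bounds add over the copies. Thus $\mathcal H$ is a union of $O(kN^{13})$ classes of dimension $O(k)$. As $\log N=O(k)$, we obtain $\operatorname{Ldim}(\mathcal H)=O(k)$.

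Suppose $\operatorname{mis}(p,\mathcal H)<k^2$, and visit the copies in turn. Call $i$ *available* if the history $S_0$ is consistent, on each copy, with a union of at most five basic sets of coordinate $i$. While some $i$ is available, the signed prior $S\mapsto p(S_0\cup S)$ on the next copy makes at most $M$ mistakes on sequences of complexity at most $12$. Proposition 5 then gives $k$ further mistakes at the loss of at most $kR$ available coordinates. Since $N>k^2R$, a coordinate remains after $k$ rounds. We have forced $k^2$ mistakes on a sequence consistent with $\mathcal H$, a contradiction. $\square$

Sections 4–7 prove Proposition 5. **Suppose it is false.** By Lemma 3 there is then an invariant signed prior $\mu_0$ on $\mathbb S^{N+1}$ making at most $M$ mistakes on sequences of complexity at most $12$, and fewer than $k$ on narrow sequences.

## 4 Safe predictions

We first isolate the predictions that no amount of irrelevant negative data can spoil. Let $[S]$ be the closure of the symbols occurring in $S$. A sample *avoids* a set of symbols if it uses none of them. A *step* is a pair $(S,e)$ consisting of a sample and a further example.

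**Definition 6.** *A step $(S,e)$ is safe if there are a finite closed set $Y\supset[S,e]$ and a negative sample $B$ with symbols in $Y\setminus[S,e]$ such that $\mu_0$ is correct on $e$ after $S\cup B\cup B'$, for every negative sample $B'$ avoiding $Y$.*

Safety is preserved by automorphisms.

**Lemma 7.**

*(a) A sequence of complexity at most $12$ has at most $M$ unsafe steps. A narrow sequence has fewer than $k$.*

*(b) If the negative sample $A$ avoids $[S,e]$, then $(S\cup A,e)$ is safe if and only if $(S,e)$ is.*

*(c) If $S$ has complexity at most $12$ and the negative sample $A,y^-$ avoids $[S]$, then $(S\cup A,y^-)$ is safe.*

*(d) Some invariant signed prior $\mu_1$ on $\mathbb S^{N+1}$ is correct at every safe step.*

*Proof.* (a) Let $Y_0$ be a finite closed set containing the symbols of the sequence and of the basic sets that explain it. We insert negative examples avoiding $Y_0$, which leaves those explanations valid. At an unsafe step, let $B$ be the examples inserted so far and let $Y$ be the closure of $Y_0$ and their symbols. Definition 6 fails for $(Y,B)$, so we can insert some $B'$ that causes a mistake. Thus $\mu_0$ errs at every unsafe step.

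(b) If $(Y,B)$ witnesses the safety of $(S\cup A,e)$, then $(Y,B\cup A)$ witnesses that of $(S,e)$. Conversely, move a witness $(Y,B)$ for $(S,e)$ so that $Y\cap[S\cup A,e]=[S,e]$. Then $A$ avoids $Y$. So $B$, with the closure of $Y\cup[S\cup A,e]$, is a witness for $(S\cup A,e)$.

(c) Take $M+1$ copies of $[S\cup A,y^-]$ over $[S]$. Choose them to meet each other, and the symbols of the basic sets explaining $S$, only within $[S]$. Present $S$ and then the successive copies of $A,y^-$. This sequence has complexity at most $12$. If the step were unsafe, (b) would make each copy of $y^-$ an unsafe step, contrary to (a).

(d) Fix a finite closed $Y_0$ and list the safe steps $(S_j,e_j)$ on $Y_0^{N+1}$. Move their witnesses $(Y_j,B_j)$ successively so that $Y_j$ meets $Y_0\cup\dots\cup Y_{j-1}$ only in $[S_j,e_j]$. Then $B_l$ avoids $Y_j$ whenever $l\ne j$. Hence $S\mapsto\mu_0(S\cup\bigcup_jB_j)$ is correct at all the listed steps. Apply Lemma 3. $\square$

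By (b), we may condition $\mu_1$ on negative samples and average the results. The average remains correct at every safe step whose closure those samples avoid.

## 5 A grid embedding

We use this freedom to make a single unexpected positive label almost annihilate certain scores. The average is chosen by the following lemma.

For $f=(f_1,f_2):\mathbb N^t\to\mathbb R^2$, put $|f|=f_1(0)+f_2(0)$. Let $U_n$ translate the argument by the $n$th unit vector, let $U_0$ be the identity, and let
$$\Delta_j=\sum_{n\le j}(-1)^n\binom jnU_n .$$

**Lemma 8.** *For every $\eta>0$ there are $t>M$ and $c>0$ with the following property. Suppose $f:\mathbb N^t\to[0,1]^2$ has $|f|=1$ and*

*(i) $U_nf\le f$ for all $n$;*

*(ii) $\Delta_{j_0}f_1\le0$ for some $j_0\le M$;*

*(iii) $\Delta_0f_2\ge\Delta_1f_2\ge\dots\ge\Delta_tf_2\ge0$.*

*Then some rational convex combination $g$ of translates of $f$, giving weight at least $c$ to $f$ itself, satisfies*
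$$\min\{g_1(0),\,g_2(0),\,|\Delta_1g|\}<\eta|g|. \tag{1}$$

*Proof.* For $t>M$, the polynomials $v$ of degree at most $M$ with $v(0),\dots,v(t)\in[0,1]$ form a compact set. These sets decrease to a set of constants. Choose $t$ so that they all satisfy $v(0)-v(1)<\eta$.

Consider the cone generated by the translates of $f$, closed under pointwise limits. By (i), its section $|g|=1$ is compact and convex. By the Schauder–Tychonoff theorem, $g\mapsto(g+U_1g)/|g+U_1g|$ has a fixed point there, which is an eigenvector of $U_1$. The eigenvectors in the section with that eigenvalue form a compact convex set, preserved by the corresponding map for $U_2$. Continuing, we find $g$ with $U_ng=v(n)g$ and $v(n)\in[0,1]$ for all $n$. Write $\Delta_jg=m_jg$.

If $g_1(0)$ or $g_2(0)$ vanishes, then (1) holds. Otherwise (ii) and (iii) give $m_j=0$ for $j\ge j_0$. Then $v(n)=\sum_j(-1)^j\binom njm_j$ has degree at most $M$, so $m_1=v(0)-v(1)<\eta$, and again (1) holds.

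Since (1) is strict and homogeneous, it also holds for a finite rational convex combination with positive weight on $f$. The same weights work in a neighbourhood of $f$. The admissible $f$ form a compact set, which gives a uniform $c$. $\square$

On $\mathbb Q^N$ or $[q]^N$, a *slab* is a set $\{u:u_i=a\}$. We define complexity there using slabs and single points as the basic sets. A positive sample is narrow if all but at most $kR$ coordinates take at most five values on it. We write $u<v$ if this holds in every coordinate, and say that $u$ is *left* of $v$. The same notation applies to sets.

**Lemma 9.** *There is an invariant signed prior $\mu$ on $\mathbb Q^N$ with these properties.*

*(G1) It makes at most $M$ mistakes on sequences of complexity at most $12$, and fewer than $k$ on narrow positive sequences.*

*(G2) Let $S$ have complexity at most $12$. Let $A,y^-$ be a negative sample, disjoint from $S$, that meets no slab containing three points of $S$. Then $\nu_y(S\cup A)>0$.*

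*(G3) Let $F$ be nonempty and positive, of complexity at most $10$. Let $y<y'<z$ lie all to the left, or all to the right, of $F$. Then*
$$\min\{\nu_y(F),\ \nu_{y'}(F),\ \nu_y(F,z^+)+\nu_{y'}(F,z^+)\}\ll\nu_y(F)+\nu_{y'}(F). \tag{2}$$

*Proof.* Fix $q\ge3$. Take symbols $(i,u)$ for $0\le i\le N$ and $u\in[q]^N$, ordered lexicographically by $(i,u_i,u)$, where $u_0=0$. The blocks are the sets $\{(i,u):u_i=a\}$ for $i\ge1$. Embed this system in $\mathbb S$ as a closed set, and identify $u$ with the point $((0,u),\dots,(N,u))$.

By Lemma 7, (G1) and (G2) hold on this grid for every average $S\mapsto\mathbb E\,\mu_1(S\cup B)$ over negative samples $B$ avoiding its symbols. We construct such an average for which the left side of (2) is at most $1/q$ times the right side, for all quadruples $(F,y,y',z)$. Lemma 3 then completes the proof.

We treat the quadruples one at a time, in increasing lexicographic order of $y$, averaging the current prior once for each. Fix a quadruple and a precision $\eta$, and take $t,c$ from Lemma 8.

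*Gadgets.* Take many points $w_1,w_2,\dots$ with new symbols, ordered by coordinate and then by index. Place their $i$th symbols in the gap of $[F]$ that contains $(i,y)$, and make their $0$th symbols a block. Consider the steps $(F\cup A,w^+)$, where $A$ is a positive set of at most $M$ of these points and $w$ is one that precedes them all. By Ramsey's theorem we can retain $t+1$ points among which safety depends only on $|A|$.

Presenting $F$ and then $M+1$ retained points, positively and in decreasing order, has complexity at most $11$. By Lemma 7(a), the steps are therefore safe for some size $|A|=j_0\le M$.

A *gadget* is a copy over $[F]$ of the retained points and their block in which the first point is $y$. By *its points* we mean the other $t$. The symbols $(i,y)$ and $(i,z)$ lie in the same gap of $[F]$. We can thus attach any number of gadgets freely to the symbols used so far, so that in each coordinate the points of a gadget form an interval beside $z$. Block symbols preceding $(0,y)$ go immediately before it, and the other new block symbols go in the gadget's interval. The gadgets are ordered in the same way everywhere, and $z$ may take any place in that order.

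*The average.* For $m\in\mathbb N^t$, form a random negative sample $B_m$ as follows. For each $n$, take $m_n$ gadgets and choose $n$ points of each uniformly. Order all these gadgets and $z$ uniformly at random. Using the current prior, put
$$f(m)=\operatorname{st}\frac{\mathbb E\,\big(\nu_y(F\cup B_m),\ \nu_{y'}(F\cup B_m)\big)}{\nu_y(F)+\nu_{y'}(F)} .$$

Labelling one more gadget point $w$ negative lowers each of these scores by its value with $w$ positive. That value is positive by Lemma 7(c) with $S=F\cup\{w\}$, since $[S]$ contains no gadget block. The scores themselves are positive by the same lemma. So $f$ is well defined and satisfies (i). The same monotonicity holds with $z^+$ added to $F$.

By invariance of $\mu_1$, the standard parts being averaged depend only on isomorphism types. By inclusion–exclusion, $\Delta_jf(m)$ is then the value obtained when $j$ random points of one additional gadget are labelled positive. Hence (ii) follows from the choice of $j_0$ and Lemma 7(b).

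For (iii), apply Lemma 7(c) at $y'$. Take $S$ to consist of $F$ together with $j$ positive points and at most one negative point of the additional gadget. This sample has complexity at most $12$, and $y'$ avoids its closure.

A single point of a gadget, together with $y$, supplies only two symbols of its block, so it does not bring that block into the closure. Also, $z$ shares no slab with $F$, $y$ or $y'$, and no earlier gadget is attached at $z$. So $z$ is interchangeable with a single point of an additional gadget, over $F$, $y$, $y'$ and all the other gadgets. It follows that $\Delta_1f(m)$ is also the value obtained by adding $z^+$.

Now average the current prior over the samples $B_m$ with the weights from Lemma 8. By (1), the left side of (2) becomes less than $\eta$ times the right side.

*Later averages.* By the monotonicity above, a later average does not increase the left side of (2). It multiplies the right side by at least its own constant $c$, the weight of the empty sample. These constants depend only on the precisions. Choosing the precisions backwards from the last quadruple therefore gives the ratio $1/q$ for all quadruples at once. $\square$

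## 6 From scores to positive weights

**Lemma 10.** *There is an invariant signed prior $\omega$ on $\mathbb Q^N$ with these properties.*

*(W1) $\omega(S)>0$ whenever $S$ has complexity at most $11$.*

*(W2) If $F<F'$ are nonempty positive samples of complexity one, then $\omega(F\cup F')\ll\omega(F)+\omega(F')$.*

*(W3) Call $x^+$ a drop after a nonempty positive sample $F$ if $\operatorname{st}(\omega(F,x^+)/\omega(F))<1/2$. A positive sequence of complexity at most $8$ has at most $M$ drops, and a narrow one has fewer than $k$.*

*Proof.* We work with the scores of $\mu$ from Lemma 9. Additivity gives
$$s_y(S,w^+)-s_y(S,w^-)=s_w(S,y^+)-s_w(S,y^-). \tag{3}$$
Iterating this, we obtain
$$2^ns_y(S,w_1^+,\dots,w_n^+)=s_y(S)+\sum_{j=1}^n2^{j-1}\big[s_{w_j}(S_j,y^+)-s_{w_j}(S_j,y^-)\big], \tag{4}$$
where $S_j=S,w_1^+,\dots,w_{j-1}^+$.

*Step 1: fresh points.* Call a point *fresh* for $S$ if it shares no slab with $S$. Let $S$ have complexity at most $11$, and let $y$ and all points of a sample $A$ be fresh for $S$. We claim that
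$$s_y(S\cup A)\lesssim\nu_y(S),\qquad 0<\nu_y(S)\le\nu_y(S')\quad\text{for }S'\subset S. \tag{5}$$
For negative $A$, (G2) applied to $S$ and to the samples $S,w^+$ gives $0<\nu_y(S\cup A)\le\nu_y(S)$. Inclusion–exclusion then gives the first bound for any labels. For the second, add the examples of $S\setminus S'$ one at a time. Reversing the label of the newest gives a sample of complexity at most $12$, to which (G2) applies.

In Steps 2–4, $F$ is nonempty and positive, of complexity at most $10$.

*Step 2: each side has one scale.* The values $\nu_y(F)$ for $y$ left of $F$ are all comparable under $\asymp$, and likewise on the right. Otherwise two points on one side, differing in a single coordinate, would have incomparable values. Invariance would give points $w_1,\dots,w_{M+1}$ on that side, in one slab, with $\nu_{w_1}(F)\ll\dots\ll\nu_{w_{M+1}}(F)$. By (4) and (5), presenting them positively in this order after $F$ causes $M+1$ mistakes, contrary to (G1).

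Write $\lambda(F)$ and $\rho(F)$ for the left and right scales, and put $\tau=\lambda+\rho$. These are defined up to $\asymp$.

*Step 3: a positive point lowers the scale on its side.* Let $y<z$ be on one side of $F$. Step 2 and (G3) give $\nu_y(F,z^+)\ll\nu_y(F)$. By invariance, $r=\operatorname{st}(\nu_z(F)/\nu_y(F))$ is the same for all such pairs. Inserting a point between them gives $r^2=r$, so $r=1$. Identity (3) says that
$$\nu_y(F)-2\nu_y(F,z^+)=\nu_z(F)-2\nu_z(F,y^+),$$
so also $\nu_z(F,y^+)\ll\nu_z(F)$. By (5), for positive $G\supset F$ of complexity at most $10$,
$$\begin{aligned}\lambda(G)&\ll\lambda(F)&&\text{if $G$ has a point left of }F,\\ \rho(G)&\ll\rho(F)&&\text{if $G$ has a point right of }F.\end{aligned} \tag{6}$$

*Step 4: these scales bound every score.* We claim that
$$s_y(F)\lesssim\tau(F)\qquad\text{for every }y\notin F. \tag{7}$$
Choose a translate $F'$ of $F$, entirely to one side of $F\cup\{y\}$, with $\tau(F')\lesssim\tau(F)$. By invariance, one of the two sides allows this. By (5) with base $F'$, we have $s_y(F\cup F')\lesssim\tau(F')$. Now apply (4) with $S=F$ and the $w_j$ listing $F'$. By (5), each score in the sum is $\lesssim\nu_{w_j}(F,y^\pm)\le\nu_{w_j}(F)\lesssim\tau(F)$. This proves (7).

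*Step 5: the weight.* Fix points $a<b$, and identify the points strictly between them with $\mathbb Q^N$. On this region put
$$\omega(S)=\mu(S)-4\mu(S,a^+,b^+)=\nu_b(S)+2\nu_a(S,b^+).$$
The same identity holds with $a$ and $b$ exchanged. Thus (G2) gives (W1), and (5) gives $\omega(F)\asymp\tau(F)$. Property (W2) follows from (6), because $\lambda(F\cup F')\ll\lambda(F')$ and $\rho(F\cup F')\ll\rho(F)$.

Finally, if $F$ has complexity at most $8$, then (6) and (7) give
$$s_x(F)-\big[\omega(F,x^+)-\omega(F,x^-)\big]=4s_x(F,a^+,b^+)\lesssim\tau(F\cup\{a,b\})\ll\omega(F).$$
Every drop is therefore a mistake of $\mu$, and (W3) follows from (G1). $\square$

## 7 Forcing mistakes on the grid

For nonempty positive $S$, write $P(A\mid S)=\operatorname{st}(\omega(S\cup A)/\omega(S))$, where points written without a label are positive. A positive extension $S'$ *survives over* $S$ if $\omega(S')\asymp\omega(S)$. All samples below have complexity at most $7$. So by (W1), $P$ is additive, nonnegative and monotone on them.

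The next two lemmas show that if a single new point survives, then so do large configurations near it.

**Lemma 11.** *Let $S$ be nonempty and positive, of complexity at most $3$, and let $P(x\mid S)>0$. Suppose that $x$ takes values unused by $S$ on a set $E$ of at least two coordinates, and let $\theta\in E$. If $x'$ is obtained by slightly increasing the coordinates of $x$ in $E\setminus\{\theta\}$, then $P(x,x'\mid S)>0$.*

*Proof.* Form $x^1=x,x^2,\dots,x^n$ by successive small increases. They lie in one slab of coordinate $\theta$, which misses $S$. Hence any labelling of them with at most three positives, added to $S$, has complexity at most $7$.

Suppose $P(x,x'\mid S)=0$. By invariance and nonnegativity, every such labelling with exactly two positives has probability zero. So the event that $x^j$ is the first positive has probability $P(x\mid S)$, for each $j$. Then $nP(x\mid S)\le1$ for all $n$, which is impossible. $\square$

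**Lemma 12.** *Let $S$ be nonempty and positive, of complexity at most $2$, and let $P(y\mid S)>0$. Suppose that $y$ takes values unused by $S$ on a set $I$ of coordinates, and let $\Theta\subset I$ have size $M+1$. Then every finite set that is constant on $\Theta$ and outside $I$ has a shifted copy $Z$, arbitrarily close to $y$ and equal to $y$ outside $I$, with $P(Z\mid S)>0$.*

*Proof.* We may assume $I\neq\Theta=\{\theta_0,\dots,\theta_M\}$. Put $y_0=y$. For $j<M$, use Lemma 11 to add a point $y_{j+1}$, obtained from $y_j$ by increasing the coordinates $I\setminus\{\theta_0,\dots,\theta_j\}$. The resulting sample survives over $S$, and each $y_j$ has its own values on $\{\theta_M\}\cup(I\setminus\Theta)$. Every point added, now or later, lies in one slab of coordinate $\theta_0$.

For $j=0,\dots,M$ in turn, take a large box $V_j$ of points obtained by slightly increasing the coordinates of $y_j$ in $I\setminus\Theta$. By Lemma 11, each point of $V_j$ has positive probability given the current sample. If some surviving extension by points of $V_j$ can be presented with a drop, adopt it and pass to $j+1$. By (W3) this cannot happen $M+1$ times.

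So for some $j$, after every surviving extension within $V_j$, each remaining point of $V_j$ has probability zero or at least $1/2$. We claim that, after any such extension, every set $V\subset V_j$ of points with positive probability has a surviving subset of size at least $|V|/2$.

We use induction on $|V|$. For $v\in V$, let $K(v)=\{v'\in V:P(v,v')=0\}$. Choose $v$ with $|K(v)|$ least. If $K(v)$ is empty, add $v$ and apply the induction hypothesis to the rest.

Otherwise take $v'\in K(v)$, so that $v\in K(v')$. For every $w\in K(v')$, the points $v'$ and $w$ are exclusive and each has probability at least $1/2$. Hence $P(v'^-,w^-)=0$, and for $w\ne v$,
$$P(v^+,w^-)\le P(v^+,v'^+)+P(v'^-,w^-)=0 .$$
Given $v$, every point of $K(v')$ thus has probability one. Add $K(v')$ and discard $K(v)$, which is no larger. The other points retain positive probability, and the claim follows by induction.

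At least half of $V_j$ therefore survives. By Erdős's theorem, that half contains the required copy. $\square$

*Proof of Proposition 5.* We construct a narrow positive sequence with $k$ drops, contradicting (W3).

*Cheap drops.* We maintain a positive sample $F$ and a set $T$ of coordinates on which it is constant. Start with one point and $T=[N]$. Call a positive extension of $F$ *cheap* if it is constant on all but at most $R$ coordinates of $T$.

If a cheap extension fails to survive, presenting it gives a drop. We then adopt it as $F$ and remove those coordinates from $T$. If this happens $k$ times, we are done. So assume that every cheap extension survives, with $|T|\ge N-(k-1)R$.

If a shift $\varphi$ moves only one coordinate, then $F\cup\varphi F$ is a cheap extension of both $F$ and $\varphi F$. By invariance it survives over both. Composing such shifts gives
$$\omega(F')\asymp\omega(F)\qquad\text{for every shifted copy $F'$ of $F$.} \tag{8}$$

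*A minimal fatal change.* Assume that $F$ is zero on $T$. Choose $\Theta_1\subset T$ of size $M+1$, and put $K=([N]\setminus T)\cup\Theta_1$. For $J\subset T\setminus\Theta_1$, call $y$ *$J$-remote* from $F$ if it lies outside the range of $F$ in every coordinate of $K\cup J$ and agrees with $F$ elsewhere. Call $J$ *fatal* if $P(y\mid F)=0$ for some $J$-remote $y$.

The set $T\setminus\Theta_1$ is fatal. Otherwise Lemma 12, applied to a point right of $F$, would give a copy $F'>F$ with $\omega(F\cup F')\asymp\omega(F)$. This contradicts (W2) and (8).

Let $J$ be a minimal fatal set. Since cheap extensions survive, $|J|\ge3^k(M+2)$. Reversing some coordinate orders, we may assume that its witness lies above $F$ in every coordinate of $K\cup J$. We make no further use of (W2).

We record a consequence of minimality.

> (∗) A positive sample $S\supset F$ survives over $F$ if it is zero outside $K\cup J$ and on some $D\subset J$ with $|D|\ge M+2$.

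To see this, choose $\Theta\subset D$ of size $M+1$. The proper subset $J'=(J\setminus D)\cup\Theta$ of $J$ is not fatal. Lemma 12 with $I=K\cup J'$ gives a copy $S'$ of $S$ with $\omega(S')\ge\omega(F\cup S')\asymp\omega(F)$. By (8), $S'$ survives over its own copy of $F$. Invariance gives (∗).

*Three exclusive queries.* Suppose the current sample $S$ is zero outside $K\cup J$ and on a set $D\subset J$ of size $3^r(M+2)$, with $r\ge1$. Initially $S=F$ and $r=k$. Split $D$ into equal parts $D_1,D_2,D_3$. For $\alpha=1,2,3$, define
$$y^\alpha_i=\begin{cases}\alpha-\beta&i\in D_\beta,\\ \alpha-2&i\in J\setminus D,\\ 0&i\notin K\cup J.\end{cases}$$
On $K$, give these points values that increase with $\alpha$ and exceed all values of $S$.

We claim that $P(y^\alpha,y^\beta\mid S)=0$ for $\alpha<\beta$. If not, apply Lemma 12 to the sample $S\cup\{y^\beta\}$ and the point $y^\alpha$, with $I=K$ and $\Theta=\Theta_1$. It gives a copy $F'$ of $F$ near $y^\alpha$. By (∗) and (8),
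$$\omega(F'\cup\{y^\beta\})\ge\omega(S\cup F'\cup\{y^\beta\})\asymp\omega(F)\asymp\omega(F').$$
But $y^\beta$ lies above $F'$ throughout $K\cup J$ and agrees with it elsewhere. By invariance, this contradicts the choice of $J$.

The three probabilities $P(y^\alpha\mid S)$ therefore sum to at most one. Present a point $y^\alpha$ whose probability is at most $1/3$. This is a drop, and the new sample is zero on $D_\alpha$, so we can repeat with $r-1$.

We obtain $k$ drops. Every coordinate of $T\setminus\Theta_1$ takes values only in $\{-2,\dots,2\}$, and at most $(k-1)R+M+1\le kR$ coordinates lie outside that set. The sequence is narrow, which contradicts (W3). $\square$

## 8 Predicting with the best prior

We now show that the exponent in Theorem 4 cannot be raised.

**Theorem 13.** *Every class $\mathcal H$ of binary labellings of a finite set $X$, with $\operatorname{Ldim}(\mathcal H)=d\ge1$, has a prior $p$ on $\{-1,1\}^X$ with $\operatorname{mis}(p,\mathcal H)=O(d^2)$.*

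*Proof.* Put $n=40d$, and take the at most $(40e)^d$ experts for $n$ queries, each with weight one. Define a rule $\pi$ which gives each successive query a label supported by at most half the weight. It then divides by three the weight of every expert that disagrees with this label. The total weight shrinks by a factor of $2/3$ or less each time.

Let $\operatorname{err}(f,\sigma)$ count the disagreements between a labelling $f$ and $\pi$ on a query sequence $\sigma$, with repetitions allowed. For $h\in\mathcal H$ and $\sigma\in X^n$ we have $3^{-\operatorname{err}(h,\sigma)}\le(40e)^d(2/3)^n$, which gives $\operatorname{err}(h,\sigma)>n/4$. Define
$$\mathcal F_r=\{f\in\{-1,1\}^X:\operatorname{err}(f,\sigma)>r/4\text{ for all }\sigma\in X^r\}.$$
Then $\mathcal F_0=\emptyset$ and $\mathcal H\subset\mathcal F_n$. The *rank* of $f$ is the least $r\le n$ with $f\in\mathcal F_r$, or $n+1$ if there is none.

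Let $S$ be consistent with $\mathcal H$. Let $r$ be the least rank of a labelling extending $S$, and let $\mathcal F$ be the set of such labellings of rank $r$. We claim that
$$|\mathcal F|\le(8e)^r. \tag{9}$$

Given a class of dimension $j$, any query sequence can be extended by $j$ queries on which some member agrees with $\pi$: follow the labels of $\pi$ down a tree of depth $j$. In particular, $\operatorname{Ldim}(\mathcal F)<r$.

Put $b_j=(8r)^j/j!$. Choose a nonempty $W\subset\mathcal F$ maximising $|W|/b_{\operatorname{Ldim}(W)}$, and let $j=\operatorname{Ldim}(W)$. If $j=0$ the maximum is one, so $|\mathcal F|\le b_r\le(8e)^r$.

Suppose $j\ge1$. Every subset of $W$ of smaller dimension has size at most $|W|j/(8r)$. So at each point, at most a fraction $j/(8r)$ of $W$ differs from its majority vote $g$. Note that $g$ extends $S$.

Fix $\sigma\in X^{r-j}$. By Markov's inequality, at least half of $W$ differs from $g$ on at most $j/4$ queries of $\sigma$. This subset is too large to have dimension below $j$. Extend $\sigma$ by $j$ queries on which one of its members $f$ agrees with $\pi$. Since $f\in\mathcal F_r$,
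$$r/4<\operatorname{err}(f,\sigma)\le\operatorname{err}(g,\sigma)+j/4 .$$
Hence $g\in\mathcal F_{r-j}$, contrary to the minimality of $r$. This proves (9).

Let $p(f)$ be proportional to $\varepsilon^{\operatorname{rank}(f)}$, where $\varepsilon=2^{-|X|}/3$. The set $\mathcal F$ then carries at least three quarters of the posterior, so each mistake eliminates at least a third of $\mathcal F$. By (9), there are at most $1+8r$ mistakes while the least rank equals $r$. This rank never decreases and never exceeds $40d$. Summing over $r$ proves the theorem. $\square$

## 9 Conclusion

For binary classes of Littlestone dimension $d$ on finite domains, the Halving algorithm with the best prior has worst-case mistake bound $\Theta(d^2)$. Designing a prior, as was done for the path in [12], therefore always gives a bound independent of the size of the domain, but can be a factor of order $d$ from optimal.

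The restriction to two labels is essential. With a third label that nature never uses, a signed measure can take arbitrary values on binary samples. Give $S$ the value $d+2$ plus the dimension of its version space, taking that dimension to be $-1$ when the space is empty. The plurality vote is then Littlestone's optimal algorithm.

Our hard classes come from Ramsey theory and compactness, and we give no bound on the size of their domains. We do not claim that they arise as the small-cut labellings of a single graph. How small a domain can exhibit the quadratic gap remains open.
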